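# Hierarchical bases with robust diagonal scaling for p-FEM on boxes: a lower bound in one dimension and a construction in all higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Overlapping Schwarz solvers for hp-FEM discretizations of optimal control problems need local preconditioners for the mass matrix $M$ and for $M+\sqrt\alpha K$, where $K$ is the stiffness matrix and $\alpha$ is the regularization parameter. We ask whether diagonal scaling in one fixed hierarchical basis can be optimal for all these matrices. For a box with a fixed tensor product mesh, the answer depends on the dimension $d$.

- For every hierarchical basis if $d=1$, and for every tensor product of such bases if $d\ge2$, the product of the optimally scaled condition numbers of $M$ and $K$ is at least $cp^2$. The exponent is sharp for $d=1$.
- For every $d\ge2$, there is a hierarchical basis for which the diagonally scaled condition numbers are bounded independently of $p$ and $\alpha$.

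On meshes whose vertex patches have tensor product structure, the patch solvers of Beuchler and Hofer can therefore be replaced by a diagonal scaling in this basis, with no logarithmic loss in the condition number. The cost of the change of basis is not estimated.

## 1 Introduction

The starting point of this paper is the optimal control problem studied by Beuchler and Hofer [3]: Minimize

$$J(y,u)=\frac12\int_\Omega (y-y_d)^2\,dx+\frac\alpha2\int_\Omega u^2\,dx \tag{1}$$

subject to $y\in H^1_{\Gamma_D}(\Omega)$ and

$$\mathfrak a(y,v):=\int_\Omega (D\nabla y\cdot\nabla v+cyv)\,dx=\int_\Omega(u+f)v\,dx\qquad\forall v\in H^1_{\Gamma_D}(\Omega). \tag{2}$$

The solver of Schöberl and Zulehner [16] for the discrete problem requires preconditioners for the mass matrix $M_N$ and for $Y_N=M_N+\sqrt\alpha K_N$. In [3], both are obtained from the vertex patch decomposition of Pavarino [14]. For high polynomial degrees $p$, the patch matrices of $Y_N$ are preconditioned by a diagonal scaling in the wavelet basis of [2]. That basis depends on $p$, and its condition number estimate loses logarithmic factors.

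The strongest improvement of this kind would be a basis with three properties. It would be hierarchical, so that raising $p$ only appends functions. It would be uniformly stable in $L_2$. After rescaling, it would also be uniformly stable in $H^1$.

The choice of well-conditioned shape functions is an old topic, see e.g. [1]. For the interior integrated Legendre functions, diagonal scaling gives condition numbers of order $p^{2d}$ for the mass matrix and $p^{2d-2}$ for the stiffness matrix [13]. Any two of the three properties can be achieved. Orthogonalization preserves the hierarchy and gives stability in one norm, see [7] for $H^1$ and [17] for $L_2$. We refer also to the $L_2$-stable frames of [10]. Stability in both norms is obtained for the interior functions by wavelets [4], or by discrete eigenfunctions, see [6] and the references therein. These bases are not hierarchical. To our knowledge, it has not been decided whether all three properties can hold together.

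This paper decides the question for boxes with a fixed tensor product mesh. Theorem 3.2 shows that a loss of order $p^2$ in the product of the two condition numbers is unavoidable for $d=1$ and for tensor product bases. This resembles the theorems of Faber and Privalov on the degrees of polynomial Schauder bases of $C[-1,1]$, see the account in [11]. Our main result, Theorem 4.8, shows that the obstruction disappears for $d\ge2$ once the tensor product form of the basis is given up.

The construction uses three known ideas. As in [12, 4], the matrices of the p-version are read as low order matrices in the index of the Legendre coefficients. These are treated with a redundant multilevel system of BPX type [5]. Finally, an absorption argument in the spirit of Pełczyński's decomposition method [15] removes the redundancy. The main work is to perform each step without raising the polynomial degree. We show that the one-dimensional space has a basis with all three properties after auxiliary unknowns are added, and that a two-dimensional space already contains the auxiliary unknowns it needs.

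Section 2 introduces the spaces and the terminology. The lower bound is proved in Section 3, and the basis is constructed in Section 4. Section 5 returns to the Schwarz preconditioners.

We write $a\preceq b$ if $a\le Cb$, and $a\sim b$ if $a\preceq b\preceq a$. For symmetric matrices these relations refer to the quadratic forms. The constants may depend on the fixed spaces under consideration, but not on $\alpha$, the degree, a level or another running index.

## 2 Setting of the problem

**Assumption 2.1.** *The domain is a box $R=I_1\times\dots\times I_d$. Each interval $I_\nu$ has a fixed partition into finitely many cells. A homogeneous Dirichlet condition is imposed at none, one or both of its end points.*

Let $\mathbb X_\nu$ be the space of all continuous piecewise polynomials on $I_\nu$ that satisfy these conditions, and let $\mathbb V=\mathbb X_1\otimes\dots\otimes\mathbb X_d$. For $p\ge1$, the subspace $\mathbb V_p$ consists of the functions of degree at most $p$ in each variable on each cell. Examples are the space $\mathcal Q_p$ on one element, its interior bubbles, and the space on a reference vertex patch.

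A basis $[\Psi]=[\psi_1,\psi_2,\dots]$ of $\mathbb V$ is *hierarchical* if, for every $p\ge1$, its members in $\mathbb V_p$ span $\mathbb V_p$. It is a *product basis* if it consists of the products of hierarchical bases of the spaces $\mathbb X_\nu$.

Let $M_p$ and $K_p$ be the Gram matrices of the members in $\mathbb V_p$ with respect to the $L_2(R)$ and the full $H^1(R)$ inner product. Put $Y_p=M_p+\sqrt\alpha K_p$. For a positive definite matrix $A$, let $\kappa_*(A)$ be the smallest $\kappa$ such that $\Delta\le A\le\kappa\Delta$ for some diagonal matrix $\Delta$. This is the condition number under the best diagonal scaling.

The following notion keeps track of the degree and of both norms at once.

**Definition 2.2.** *A* pair *is a real vector space $E$ with two inner product norms $\|\cdot\|_0,\|\cdot\|_1$ and finite dimensional subspaces $E_1\subset E_2\subset\cdots$ whose union is $E$. A linear map $E\to E'$ is* admissible *if it is bounded in both norms and maps $E_n$ into $E'_n$ for all $n$. We write $E\cong E'$ if there is an admissible bijection with an admissible inverse.*

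The *degree* of a vector is the smallest $n\ge1$ for which it lies in $E_n$. We often define the subspaces by giving each vector of a basis a real *label* $t\ge0$. Then $E_n$ is the span of the vectors with label at most $n$.

Direct sums are orthogonal in both norms. The tensor product of two pairs has the subspaces $E_n\otimes E'_n$ and the inner products

$$\langle\cdot,\cdot\rangle_0\otimes\langle\cdot,\cdot\rangle_0\qquad\text{and}\qquad\langle\cdot,\cdot\rangle_1\otimes\langle\cdot,\cdot\rangle_0+\langle\cdot,\cdot\rangle_0\otimes\langle\cdot,\cdot\rangle_1 .$$

It is associative, commutative and distributive, and it respects $\cong$. With the $L_2$ and $H^1$ norms, $\mathbb V\cong\mathbb X_1\otimes\dots\otimes\mathbb X_d$ as pairs.

If $\iota:E\to E'$ and $P:E'\to E$ are admissible and $P\iota=\mathrm{id}$, then the map $x\mapsto(Px,\,x-\iota Px)$ shows that

$$E'\cong E\oplus\ker P. \tag{3}$$

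A pair is *diagonal* if it has a hierarchical basis that is orthogonal in both norms. The *frequency* of a vector $e$ of this basis is $\|e\|_1/\|e\|_0$. Our aim is to show that $\mathbb V$ is isomorphic to a diagonal pair if $d\ge2$.

Two kinds of pairs serve as building blocks.

- A *chain* consists of the finitely supported sequences $(c_k)_{k\ge k_0}$, where $k_0\in\{0,1\}$ and we put $c_0=0$ if $k_0=1$. Its norms are
$$\|c\|_0^2=\sum_{k\ge0}\frac{(c_k-c_{k+1})^2}{k+1},\qquad\|c\|_1^2=\sum_{k\ge0}(k+1)c_k^2. \tag{4}$$
The $k$-th unit vector has the label $T(k)=\Lambda k+\tau$, with an integer *step* $\Lambda\ge2$ and a *shift* $\tau\in\{0,1,2,3\}$.
- A *flat pair* is a diagonal pair whose basis vectors have distinct integer labels $t$ and frequencies $\sim t+1$.

For a chain $X$, let $X^\flat$ be the flat pair with labels $T(k)$ and frequencies $k+1$, $k\ge k_0$. For a direct sum of chains, $\flat$ is applied to each summand.

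## 3 The lower bound

**Lemma 3.1.** *If $I_\nu$ has $m$ cells, then $\mathbb X_\nu$ is isomorphic to a direct sum of $2m$ chains of step $2$. Of these, $m$ have shift $0$ and $m$ have shift $1$.*

*Proof.* Let $L_n$ be the Legendre polynomials, and put $\phi_0=1$, $\phi_1=x$ and $\phi_n=L_n-L_{n-2}$ for $n\ge2$. Then $\phi_n'=(2n-1)L_{n-1}$ for $n\ge1$. For $u=\sum_n\gamma_n\phi_n$ on $(-1,1)$ we obtain $u(\pm1)=\gamma_0\pm\gamma_1$ and

$$\|u\|_{L_2}^2=\sum_{n\ge0}\frac{2(\gamma_n-\gamma_{n+2})^2}{2n+1},\qquad\|u\|_{H^1}^2\sim\sum_{n\ge0}(n+1)\gamma_n^2. \tag{5}$$

Expand $u\in\mathbb X_\nu$ in this way on each cell. Let $\mathbf c_k\in\mathbb R^{2m}$ contain first the $m$ coefficients $\gamma_{2k}$ and then the $m$ coefficients $\gamma_{2k+1}$. By (5), the two norms are equivalent to the vector-valued versions of (4).

Continuity and the boundary conditions say exactly that $\mathbf c_0$ lies in a certain subspace $\Gamma$. The degree is at most $2k+1$ if and only if $\mathbf c_l=0$ for $l>k$. For $k\ge1$, it is at most $2k$ if and only if, in addition, $\mathbf c_k\in\Gamma':=\mathbb R^m\times\{0\}$.

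Choose a basis of $\mathbb R^{2m}$ that contains a basis of $\Gamma$ and a basis of $\Gamma'$. Each coordinate of $(\mathbf c_k)$ in this basis is a chain. It has $k_0=0$ if the basis vector lies in $\Gamma$, and $k_0=1$ otherwise. It has shift $0$ if the basis vector lies in $\Gamma'$, and shift $1$ otherwise. □

**Theorem 3.2.** *Let Assumption 2.1 hold. Let $[\Psi]$ be any hierarchical basis if $d=1$, or any product basis if $d\ge2$. Then, for all $p\ge2$,*

$$\kappa_*(M_p)\,\kappa_*(K_p)\succeq p^2\qquad\text{and}\qquad\sup_{0<\alpha\le1}\kappa_*(Y_p)\succeq p. \tag{6}$$

*The constants do not depend on the basis.*

*Proof.*

1. Let $d=1$. Suppose that $\Delta_0\le M_p\le\kappa_0\Delta_0$ and $\Delta_1\le K_p\le\kappa_1\Delta_1$ with diagonal matrices $\Delta_0,\Delta_1$. Let $\psi_i$ have degree $n$, where $2\le n\le p$. Define $u$ on each cell as the leading term $\gamma_n\phi_n$ of $\psi_i$. Then $u\in\mathbb V_n$ and $u-\psi_i\in\mathbb V_{n-1}$. Since the basis is hierarchical, $\psi_i$ has the coefficient $1$ in the expansion of $u$. By (5),
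$$(\Delta_1)_{ii}\le\|u\|_{H^1}^2\preceq n\sum_{\text{cells}}\gamma_n^2\preceq n^2\|\psi_i\|_{L_2}^2\le p^2\kappa_0(\Delta_0)_{ii}.$$
For $n=1$, the bound $(\Delta_1)_{ii}\preceq\kappa_0(\Delta_0)_{ii}$ follows from the equivalence of norms on $\mathbb V_1$. Therefore $K_p\preceq\kappa_0\kappa_1p^2M_p$.

2. Let $p\ge6$ and $l=\lfloor p/6\rfloor$. In one chain of Lemma 3.1, take $c_k=\max\{0,\,l-|k-2l|\}$. This vector has degree at most $p$, and $\|c\|_0^2\sim1$, $\|c\|_1^2\sim p^4$. Together with part 1, this gives $\kappa_0\kappa_1\succeq p^2$. For $p<6$, use $\kappa_*\ge1$.

3. For a product basis, fix a factor of degree at most $2$ in each direction $\nu\ge2$. Up to a common positive factor, the corresponding principal submatrices of $M_p$ and $K_p$ are $M_p^{(1)}$ and $K_p^{(1)}+\beta M_p^{(1)}$. Here $M_p^{(1)},K_p^{(1)}$ belong to the first direction, and $0\le\beta\preceq1$. The second matrix is spectrally equivalent to $K_p^{(1)}$. Passing to a principal submatrix does not increase $\kappa_*$, so the first estimate in (6) follows.

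4. For fixed $p$, $Y_p\to M_p$ as $\alpha\to0$. For $\alpha=1$, $K_p\le Y_p\le2K_p$. Hence the supremum in (6) is at least $\max\{\kappa_*(M_p),\frac12\kappa_*(K_p)\}\succeq p$. □

**Remark 3.3.** The first estimate in (6) is attained by the integrated Legendre polynomials $\phi_n$, $n\ge2$, in $H_0^1(-1,1)$, cf. [13]. Indeed, $\kappa_*(K_p)\preceq1$ by (5). Since $c_0=0$, we have $|c_k|\le\sqrt k\sum_{l=1}^k|c_l-c_{l-1}|/\sqrt l$. Hardy's inequality gives
$$\sum_{k\ge1}k^{-3}c_k^2\preceq\|c\|_0^2\preceq\sum_{k\ge1}k^{-1}c_k^2,$$
and hence $\kappa_*(M_p)\preceq p^2$.

## 4 The construction of the basis

The lower bound rests on a mismatch. The functions added at degree $n$ have frequency of order $n$ modulo $\mathbb V_{n-1}$, whereas $\mathbb V_n$ contains frequencies of order $n^2$. For $d=2$, the new functions include $\phi_n(x_1)v(x_2)$, where $v$ may have frequency of order $n^2$. This section shows that these functions suffice to remove the obstruction.

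### 4.1 Two splittings of a chain

The first lemma moves most unknowns of a chain into a flat pair.

**Lemma 4.1.** *Let $X$ be a chain of step $2$ and shift $\tau\in\{0,1\}$. Let $q\ge4$ be an integer and $\sigma\in\{0,1\}$. Then $X$ is isomorphic to the direct sum of a chain of step $2q$ and a flat pair. The labels of the flat pair are $2k+\tau$, where $k\ge k_0$ runs over the indices not of the form $qi+\sigma$, $i\ge k_0$.*

*Proof.* Put $y_i=c_{qi+\sigma}$ for $i\ge k_0$. For each remaining index $k$, put $r_k=c_k-y_{i(k)}$, where $i(k)$ is the smallest $i\ge k_0$ with $qi+\sigma>k$. Give $y_i$ the label $2(qi+\sigma)+\tau$ and $r_k$ the label $2k+\tau$. The map $c\mapsto(y,r)$ is a bijection. All entries of $c$ with label above $n$ vanish if and only if the same holds for $(y,r)$.

Each $r_k$ and each $y_i-y_{i+1}$ is a sum of at most $2q$ consecutive differences of $c$. Conversely, each $c_k-c_{k+1}$ is a signed sum of at most two neighbouring entries of $r$ and one neighbouring difference of $y$. Also, $k+1\sim i(k)+1$. Hence, with constants depending on $q$,

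$$\|c\|_0^2\sim\|y\|_0^2+\sum_k\frac{r_k^2}{k+1},\qquad\|c\|_1^2\sim\|y\|_1^2+\sum_k(k+1)r_k^2.\qquad\square$$

The second lemma supplies high frequencies.

**Lemma 4.2.** *Let $X$ be a chain and $m\ge2$. There is a projection $\Pi_m$ onto the sequences supported in $2m<k<3m$ that is bounded in both norms, uniformly in $m$. Up to uniformly equivalent norms, its range has a basis that is orthogonal in both norms and has frequencies $\sim m^2/i$, $1\le i<m$.*

*Proof.* Put $\theta_k=(k-2m)/m$ and define

$$(\Pi_mc)_k=c_k-(1-\theta_k)c_{4m-k}-\theta_kc_{6m-k}\qquad(2m\le k\le3m),$$

with all other entries zero. The entries at $k=2m$ and $k=3m$ vanish, and sequences supported strictly between these indices are reproduced.

Only indices in $[m,4m]$ occur, and there $k+1\sim m$. This gives the bound in $\|\cdot\|_1$. A difference of $\Pi_mc$ consists of three differences of $c$ with bounded coefficients and a term $m^{-1}(c_{4m-k}-c_{6m-k})$. The square of this term is at most $\frac2m\sum_{m\le l<4m}(c_l-c_{l+1})^2$. Summation over the $m$ differences gives the bound in $\|\cdot\|_0$.

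On the range, $\|c\|_1^2\sim m\sum c_k^2$ and $\|c\|_0^2\sim m^{-1}\sum(c_k-c_{k+1})^2$. The vectors $(\sin i\pi\theta_k)_k$ are orthogonal for both right-hand sides. Their frequencies are $m/(2\sin\frac{i\pi}{2m})\sim m^2/i$. □

### 4.2 A multilevel transformation that preserves the degree

In this subsection, $\|\cdot\|$ is the norm of $L_2(0,\infty)$. Let $s_k=k^2$ for $k\ge0$ and $s_k=0$ for $k<0$. Put

$$h_{j,k}=4^j(k+1),\qquad h_j(s)=4^j+2^j\sqrt s.$$

Note that $2h_j\le h_{j+1}\le4h_j$. We first record an almost orthogonality estimate of a standard type.

**Lemma 4.3.** *Fix an integer $C_0\ge1$. For $j,k\ge0$, let $g_{j,k}$ vanish outside $I_{j,k}=4^j[s_{k-C_0},s_{k+C_0}]$. Assume that its supremum norm and its total variation on $(0,\infty)$ are $\preceq h_{j,k}^{-1/2}$, and that $\int g_{j,k}=0$ for $k>C_0$. Then*

$$\Big\|\sum a_{j,k}g_{j,k}\Big\|^2\preceq\sum a_{j,k}^2\qquad\text{and}\qquad\sum\langle f,g_{j,k}\rangle^2\preceq\|f\|^2 .$$

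*Proof.* We have $|I_{j,k}|\preceq h_{j,k}$, and $h_j\sim h_{j,k}$ on $I_{j,k}$. Let $i\le j$, and suppose that $I_{i,l}$ meets $I_{j,k}$. Then $h_{i,l}\preceq2^{i-j}h_{j,k}$, and so

$$|\langle g_{j,k},g_{i,l}\rangle|\preceq h_{i,l}^{1/2}\sup|g_{j,k}|\preceq2^{(i-j)/2}.$$

For fixed $i,l,j$, only boundedly many $k$ occur, as one sees in the variable $\sqrt s$.

Now fix $j,k,i$. For $l>C_0$, the vanishing mean allows us to replace the supremum by the variation of $g_{j,k}$ on $I_{i,l}$. These intervals have bounded overlap, so the sum over all $l$ is also $\preceq2^{(i-j)/2}$.

Thus the symmetric Gram matrix has bounded absolute row sums. This proves the first estimate, and the second is its dual. □

For a chain $X$, let $Z_X$ be the space with basis $e_{j,k}$, $j\ge1$, $k\ge k_0$, orthogonal in both norms, where $e_{j,k}$ has the frequency $h_{j,k}$. We call $j$ the *level* of $e_{j,k}$, and

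$$J_{j,k}=\big[\,T(2^j(k+2)),\ T(2^j(k+3))\,\big] \tag{7}$$

its *window*. The vectors $e_{j,k}$ are the auxiliary unknowns. Their labels are not yet fixed.

**Lemma 4.4.** *There is a linear bijection $U:X\oplus Z_X\to X^\flat\oplus Z_X$ with the following properties.*

1. *$U$ and $U^{-1}$ are bounded in both norms.*
2. *Give each $e_{j,k}$ any label in its window, the same on both sides. Then, for every real $t$, $U$ maps the span of the basis vectors with label at most $t$ onto the corresponding span.*

*The map $U$ does not depend on the choice of the labels.*

*Proof.* The proof has five parts.

1\. **Splines.** For $c\in X$, let $c(s)$ be the piecewise linear function with $c(s_k)=c_k$ for $k\ge0$, and put $b(s)=\int_s^\infty c$. By (4),

$$\|c\|_1\sim\|b'\|,\qquad\|c\|_0\sim\|b''\|.$$

This identifies $X$ with the space $\mathbb S_0$ of compactly supported $C^1$ quadratic splines on $[0,\infty)$ with knots $s_k$, subject to $b'(0)=0$ if $k_0=1$. We have $c_l=0$ for all $l>k$ if and only if $b$ is supported in $[0,s_{k+1}]$.

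We use elementary properties of B-splines, see [8]. Let $B_k$, $k\ge0$, be the quadratic B-splines with knots $s_{k-2},\dots,s_{k+1}$, normalized to sum to one. A quadratic polynomial $\pi$ has the B-spline coefficients

$$\beta_k(\pi)=\pi(s_{k-1})+\tfrac12(s_k-s_{k-1})\pi'(s_{k-1}).$$

The $k$-th coefficient of a spline is $\beta_k$ of its polynomial piece on $[s_k,s_{k+1}]$. If $k_0=1$, replace $B_1$ by $B_0+B_1$ and discard $B_0$. In both cases, $B_{k_0},\dots,B_k$ is a basis of the splines in $\mathbb S_0$ supported in $[0,s_{k+1}]$.

Let $\mathbb S_j$ be the span of the functions $B_{j,k}(s)=B_k(4^{-j}s)$, $k\ge k_0$. Since $4^js_k=s_{2^jk}$, we have $\mathbb S_{j+1}\subset\mathbb S_j$. Neighbouring knot intervals have comparable lengths, so the local stability of B-splines gives

$$\Big\|h_j^{-r}\sum_ka_kB_{j,k}\Big\|^2\sim\sum_kh_{j,k}^{1-2r}a_k^2,\qquad r=1,2. \tag{8}$$

After scaling the basis vectors, we may therefore identify $X^\flat\oplus Z_X$ with the finitely supported sequences $w=(w_j)_{j\ge0}$, $w_j\in\mathbb S_j$, with the norms

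$$[w]_r^2=\sum_j\|h_j^{-r}w_j\|^2.$$

Here $r=2$ corresponds to $\|\cdot\|_0$, and $r=1$ to $\|\cdot\|_1$. The component $w_0$ represents $X^\flat$.

2\. **One-sided quasi-interpolation.** Given $b$, let $\pi$ be its $L_2$ projection onto the quadratic polynomials on the interval

$$[s_k,s_{k+1}]\quad\text{if }j=0,\qquad4^j[s_{k+3},s_{k+4}]\quad\text{if }j\ge1. \tag{9}$$

Put $\xi_{j,k}(b)=\beta_k(\pi(4^j\,\cdot))$ and $Q_jb=\sum_{k\ge k_0}\xi_{j,k}(b)B_{j,k}$. By scaling, $\xi_{j,k}$ is integration against a function of size $\preceq h_{j,k}^{-1}$ supported in the interval (9).

For $b\in\mathbb S_0$, we have $Q_0b=b$, and $Q_jb=0$ for all large $j$. For a quadratic polynomial $\pi$, the function $Q_j\pi-\pi$ is supported in $[0,4^j]$. It vanishes if $k_0=0$ or $\pi'(0)=0$.

3\. **Two estimates.** We claim that, for $r=1,2$ and $b\in\mathbb S_0$,

$$\Big\|\sum_jw_j^{(r)}\Big\|\preceq[w]_r,\qquad\sum_j\|h_j^{-r}(Q_j-Q_{j+1})b\|^2\preceq\|b^{(r)}\|^2. \tag{10}$$

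The first estimate follows from (8) and Lemma 4.3 with $g_{j,k}=h_{j,k}^{r-1/2}B_{j,k}^{(r)}$. These functions have mean zero for $k\ge3$.

For the second, let $\eta_{j,k}(b)$ be the coefficient of $B_{j,k}$ in $(Q_j-Q_{j+1})b$. The refinement coefficients of B-splines are bounded and local. Hence, for a fixed $C_0$,

$$\eta_{j,k}(b)=\int b\varphi,\qquad|\varphi|\preceq h_{j,k}^{-1},\qquad\operatorname{supp}\varphi\subset I_{j,k}.$$

By part 2, $\eta_{j,k}$ annihilates all quadratic polynomials if $k>C_0$. For every $k$, it annihilates the constants and the polynomial $b(0)+b'(0)s$. Taylor's formula gives

$$\eta_{j,k}(b)=\int b^{(r)}g,\qquad g(x)=\int_x^\infty(s-x)^{r-1}\varphi(s)\,ds.$$

If $k>C_0$, the moment conditions show that $g$ vanishes outside $I_{j,k}$ and has mean zero. If $k\le C_0$, the interval $I_{j,k}$ starts at $0$, so $g$ again vanishes outside it. The supremum norm and the variation of $g$ are $\preceq h_{j,k}^{r-1}$. Lemma 4.3, applied to the functions $h_{j,k}^{1/2-r}g$, and (8) prove the second estimate.

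4\. **Definition and boundedness of $U$.** For $b\in\mathbb S_0$ and $z=(z_j)_{j\ge1}$, put $z_0=0$ and define $U(b,z)=w$ by

$$w_j=(Q_j-Q_{j+1})b+z_j-z_{j+1}. \tag{11}$$

By telescoping, the inverse is

$$b=\sum_{i\ge0}w_i,\qquad z_j=\sum_{i\ge j}w_i-Q_jb. \tag{12}$$

The map $U$ is bounded by (10) and $h_{j+1}\le4h_j$.

Conversely, (10) gives $\|b^{(r)}\|\preceq[w]_r$. Hence $\tilde w=w-U(b,0)$ satisfies $[\tilde w]_r\preceq[w]_r$. Since $z_j=-\sum_{i<j}\tilde w_i$,

$$\|h_j^{-r}z_j\|\le\sum_{i<j}2^{-(j-i)r}\|h_i^{-r}\tilde w_i\|.$$

Young's inequality for sequences gives $[z]_r\preceq[w]_r$.

5\. **Labels.** Let $\mathbb S_j(t)$ be the span of the $B_{j,k}$ with label at most $t$, where $B_{0,k}$ has the label $T(k)$. By part 1, $\mathbb S_0(t)$ represents the span of the vectors with label at most $t$ both in $X$ and in $X^\flat$.

Because of its support, $B_{j+1,k}$ is a combination of functions $B_{j,l}$ with $l\le2k+1$. Their labels are at most $T(2^j(l+3))\le T(2^{j+1}(k+2))$. By (7), this proves $\mathbb S_{j+1}(t)\subset\mathbb S_j(t)$.

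If $j\ge1$ and $\xi_{j,k}(B_{0,l})\ne0$, then (9) implies $l\ge2^j(k+3)$. The label of $B_{j,k}$ is then at most $T(l)$. This proves $Q_j\mathbb S_0(t)\subset\mathbb S_j(t)$.

These two inclusions show that both (11) and (12) respect the bound $t$ on the labels. □

### 4.3 Distribution of the auxiliary unknowns

For a diagonal pair $Z$, let $N_n(Z)$ be the number of basis vectors of degree $n$. Denote their frequencies by $\omega_{n,1}\ge\omega_{n,2}\ge\cdots$. We call $Z$ *tame* if

$$n\preceq\omega_{n,i}\preceq n^2/i\qquad\text{for all }n\text{ and }1\le i\le N_n(Z).$$

We call it *regular* if, in addition, $\omega_{n,i}\succeq n^2/i$ for all $n,i$, and $N_n(Z)\succeq n$ for all sufficiently large $n$.

**Lemma 4.5.**

1. *The following are tame: a finite direct sum of tame pairs, the span of part of the basis of a tame pair, and the tensor product of two flat pairs.*
2. *The direct sum of a regular pair and a tame pair is regular.*
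3. *Two regular pairs with the same numbers $N_n$ are isomorphic.*

*Proof.* The upper bound in the definition of tameness says that, for every $y>0$, there are $\preceq n^2/y$ vectors of degree $n$ with frequency at least $y$. This property and the lower bound pass to finite unions and to subsets. A product of two flat pairs has $\preceq n$ vectors of degree $n$, all with frequency $\sim n$. This proves the first assertion.

For the second, let $G$ be the regular summand and let $n$ be large. If $i\le N_n(G)$, the $i$-th frequency of the sum is at least that of $G$. If $i>N_n(G)\succeq n$, it is $\succeq n\succeq n^2/i$. The finitely many remaining degrees affect only the constant.

For the third, normalize both bases in $\|\cdot\|_0$ and match the vectors with the same indices $n,i$. □

We now apply Lemma 4.4 to one factor of a tensor product. The freedom to choose the labels is used to spread the auxiliary unknowns evenly over the degrees.

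**Lemma 4.6.** *Let $X$ be a chain of step $\Lambda$, and let $W$ be a chain or a flat pair. There is a tame pair $Z$ such that*

$$(X\otimes W)\oplus Z\cong(X^\flat\otimes W)\oplus Z. \tag{13}$$

*Moreover, $N_n(Z)=0$ for $n<4\Lambda$, and $N_n(Z)\le40n/\Lambda+\log_2n$ for all $n$.*

*Proof.*

1\. **A first auxiliary pair.** Write the window of an index $\mu=(j,k)$ of $Z_X$ as $[t_\mu^-,t_\mu^+]$. By (7),

$$t_\mu^+-t_\mu^-=\Lambda2^j,\qquad t_\mu^-\ge\Lambda2^j(k+2),\qquad t_\mu^+\le2t_\mu^-.$$

Define the continuous, strictly increasing function

$$g_\mu(t)=\begin{cases}t_\mu^-+\Lambda2^j\,t/t_\mu^+,&0\le t\le t_\mu^+,\\ t,&t\ge t_\mu^+.\end{cases}$$

Let $f$ run through the labelled basis of $W$, with labels $t_f$. Let $A$ be the space $Z_X\otimes W$ with the tensor product norms, where $e_\mu\otimes f$ has the label $g_\mu(t_f)$.

This label is the maximum of $t_f$ and the point $\min\{g_\mu(t_f),t_\mu^+\}$ of the window of $\mu$. For each fixed $f$, these points are a permitted choice of labels in Lemma 4.4. Since $U$ does not depend on that choice, $U\otimes\mathrm{id}$ and its inverse are admissible. Thus

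$$(X\otimes W)\oplus A\cong(X^\flat\otimes W)\oplus A. \tag{14}$$

2\. **A diagonal auxiliary pair.** If $W$ is a chain, put $\widehat W=W^\flat\oplus Z_W$. With the map $U_W$ of Lemma 4.4, let $\iota=U_W(\cdot,0)$, and let $P$ be the first component of $U_W^{-1}$. If $W$ is flat, put $\widehat W=W$ and $\iota=P=\mathrm{id}$. In both cases $P\iota=\mathrm{id}$.

Denote the basis vectors of $\widehat W$ by $e_\lambda$ and their windows by $J_\lambda$. A vector of the flat part is given level $0$, and its window consists of its label alone.

Choose arbitrary points $t_{\mu,\lambda}\in J_\lambda$. Let $Z$ be the diagonal pair $Z_X\otimes\widehat W$ in which $e_\mu\otimes e_\lambda$ has the label $g_\mu(t_{\mu,\lambda})$. For each fixed $\mu$, the maps $\iota$ and $P$ respect every real bound on the labels $t_f$ and $t_{\mu,\lambda}$. Since $g_\mu$ is increasing, $\mathrm{id}\otimes\iota:A\to Z$ and $\mathrm{id}\otimes P:Z\to A$ are admissible. By (3),

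$$Z\cong A\oplus\ker(\mathrm{id}\otimes P).$$

Adding this kernel to both sides of (14) proves (13). It remains to choose the points $t_{\mu,\lambda}$.

3\. **An average count.** Let $\rho_n(\mu,\lambda)$ be the probability that $g_\mu(t)\in(n-1,n]$ when $t$ is uniformly distributed in $J_\lambda$. Then $\sum_n\rho_n(\mu,\lambda)=1$.

The windows $J_\lambda$ of level $i\ge1$ have disjoint interiors and lengths at least $2^i$. Those of level $0$ are distinct integers. Therefore the distributions of level $i$ give a total mass of at most $2^{1-i}a$ to any interval of length at most $a$, provided that $a\ge1$.

Let $\mu$ have level $j$. The preimage of $(n-1,n]$ under $g_\mu$ is empty unless $t_\mu^-\le n$, which holds for at most $n/(\Lambda2^j)$ indices of this level. If $t_\mu^+\le n-1$, the preimage has length $1$. At most two indices remain. For these, the lower bound $\Lambda2^j/t_\mu^+$ on the slope shows that the length is at most $2n/(\Lambda2^j)$, a number which is at least $1$. Hence

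$$\sum_{\mu\text{ of level }j}\ \sum_{\lambda\text{ of level }i}\rho_n(\mu,\lambda)\le\frac{10\,n}{\Lambda2^{i+j}}.$$

Call $\ell=\max\{i,j\}\ge1$ the *class* of $(\mu,\lambda)$. Summation gives

$$\sum_{(\mu,\lambda)\text{ of class }\ell}\rho_n(\mu,\lambda)\le\frac{40\,n}{\Lambda2^\ell}. \tag{15}$$

Since $g_\mu(t)\ge\max\{t,t_\mu^-\}$, the left-hand side vanishes unless $n\ge4\Lambda$ and $n\ge2^\ell$.

4\. **Choice of the labels.** We use Hall's theorem in the following form [9]: a family of finite sets has a system of distinct representatives if the union of any $m$ of its members has at least $m$ elements, for every finite $m$.

Fix $\ell$, and provide $\lceil40n/(\Lambda2^\ell)\rceil$ places at each degree $n$. An index $(\mu,\lambda)$ of class $\ell$ may use the places at the finitely many degrees with $\rho_n(\mu,\lambda)>0$. Any $m$ indices have total mass $m$. By (15), at least $m$ places are available to them. Thus each index can be assigned its own place.

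Choose $t_{\mu,\lambda}$ so that $e_\mu\otimes e_\lambda$ has the assigned degree. Summation over $1\le\ell\le\log_2n$ gives the asserted bounds on $N_n(Z)$.

5\. **Tameness.** A vector of level $j$ in $Z_X$ or $\widehat W$ has frequency $\sim2^j(t+1)$ for every $t$ in its window. The degree $n$ of $e_\mu\otimes e_\lambda$ satisfies $n\sim\max\{t_\mu^-,t_{\mu,\lambda}\}$. Its frequency $\omega$ is equivalent to the sum of the frequencies of its factors. In class $\ell$ we therefore have

$$n\preceq\omega\preceq2^\ell n.$$

Only classes with $2^\ell\le n$ occur at degree $n$, and class $\ell$ contains $\preceq n2^{-\ell}$ vectors of that degree. Hence there are $\preceq n^2/y$ vectors of degree $n$ with frequency at least $y$. This proves that $Z$ is tame. □

### 4.4 Final condition number estimates

The next lemma removes the auxiliary pair in (13).

**Lemma 4.7.** *Let $\mathbb X$ and $\mathbb X'$ be one-dimensional spaces as in Assumption 2.1, written as sums of chains by Lemma 3.1. Then $\mathbb X\otimes\mathbb X'$ and $\mathbb X^\flat\otimes\mathbb X'$ are isomorphic to the same regular diagonal pair.*

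*Proof.*

1\. **Splitting.** Let $q\ge4$; it will be fixed in part 2. Apply Lemma 4.1 to the chains of $\mathbb X$ with $\sigma=0$ and to those of $\mathbb X'$ with $\sigma=1$. This gives

$$\mathbb X\cong S\oplus F,\qquad\mathbb X'\cong S'\oplus F'.$$

Here $S,S'$ are sums of chains of step $2q$, and $F,F'$ are sums of flat pairs. The numbers of summands do not depend on $q$.

For $n\ge2$, $F$ has a basis vector of degree $n$ if $n\not\equiv0,1\pmod{2q}$, and $F'$ has one if $n\not\equiv2,3\pmod{2q}$. Thus, at every degree $n\ge2$, at least one of $F,F'$ has a basis vector. For $n\ge12$, each of them has at least $n-1-(n/4+2)\ge n/2$ basis vectors of degree at most $n$. Write

$$\mathbb X\otimes\mathbb X'\cong E\oplus H,\qquad E=(S\otimes S')\oplus(S\otimes F')\oplus(F\otimes S'),\qquad H=F\otimes F'.$$

The pair $H$ is tame, and

$$N_n(H)\ge n/2\qquad(n\ge12). \tag{16}$$

2\. **Few auxiliary unknowns suffice for $E$.** Apply Lemma 4.6 once to each product of a chain and a flat pair in $E$. Apply it twice, once in each factor, to each product of two chains. We obtain

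$$E\oplus Z\cong E^\flat\oplus Z, \tag{17}$$

where $E^\flat$ is a finite sum of products of two flat pairs. Both $E^\flat$ and $Z$ are tame. Moreover, $N_n(Z)=0$ for $n<8q$, and

$$N_n(Z)\le C(n/q+\log_2n)$$

with $C$ independent of $q$. Fix $q$ so large that the right-hand side is at most $n/4$ for all $n\ge8q$.

For each $n\ge12$, add to $Z$ vectors of degree $n$ with the frequencies $n^2/i$, $1\le i\le\lfloor n/4\rfloor$. This preserves (17) and makes $Z$ regular. By (16), $N_n(Z)\le N_n(H)$ for every $n$. We can therefore divide the basis of $H$ so that

$$H=H'\oplus H'',\qquad N_n(H')=N_n(Z)\quad\text{for all }n.$$

3\. **$E$ has a regular summand.** For each sufficiently large $n$, choose a basis vector $e$ of degree $n$ in $F$ or $F'$. Suppose that it lies in $F$; the other case is symmetric. Let $X$ be a fixed chain of $S'$, and let $m$ be the largest integer with $T(3m)\le n$. Then $m\ge2$ and $m\sim n$.

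The space $e\otimes X$ is an orthogonal summand of $E$, and all its nonzero vectors have degree at least $n$. The projection $\mathrm{id}\otimes\Pi_m$ from Lemma 4.2 maps it into $E_n$ and is therefore admissible. Up to uniformly equivalent norms, the range of this projection is diagonal. It has $m-1$ basis vectors of degree $n$, with frequencies $\sim n+m^2/i\sim n^2/i$.

Different degrees $n$ use different orthogonal summands. Take the direct sum of these projections, extended by zero on the other summands. By (3),

$$E\cong E'\oplus G$$

with some pair $E'$ and a regular pair $G$.

4\. **Absorption.** By Lemma 4.5, $G\oplus H'$ and $G\oplus Z$ are regular. They have the same numbers $N_n$, so they are isomorphic. With (17), we conclude that

$$\begin{aligned}\mathbb X\otimes\mathbb X'&\cong E'\oplus G\oplus H'\oplus H''\cong E'\oplus G\oplus Z\oplus H''\\&\cong E\oplus Z\oplus H''\cong E^\flat\oplus Z\oplus H''.\end{aligned}$$

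The last pair is diagonal and regular.

5\. **The pair $\mathbb X^\flat\otimes\mathbb X'$.** Repeat parts 1–4 with $S=\{0\}$ and $F=\mathbb X^\flat$. Now $F$ has a basis vector of every degree $n\ge2$, so in part 3 we always choose $e$ in $F$. Thus $\mathbb X^\flat\otimes\mathbb X'$ is also isomorphic to a regular pair. Since $\mathbb X$ and $\mathbb X^\flat$ have the same dimension at each degree, the two regular pairs have the same numbers $N_n$. Lemma 4.5 completes the proof. □

We can now prove the main result.

**Theorem 4.8.** *Let $d\ge2$, and let Assumption 2.1 hold. There is a hierarchical basis $[\Psi]$ of $\mathbb V$ such that*

$$C^{-1}\operatorname{diag}(A)\le A\le C\operatorname{diag}(A)\qquad\text{for }A\in\{M_p,K_p,Y_p\}, \tag{18}$$

*for all $p\ge1$ and all $\alpha>0$. The basis and the constant $C$ depend only on $d$, the partitions and the boundary conditions.*

*Proof.* Apply Lemma 4.7 to the factors $\mathbb X_\nu$ and $\mathbb X_d$, successively for $\nu=1,\dots,d-1$. This gives

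$$\mathbb V\cong\mathbb X_1^\flat\otimes\dots\otimes\mathbb X_{d-1}^\flat\otimes\mathbb X_d.$$

By the same lemma, the product of the last two factors is isomorphic to a diagonal pair. A tensor product of diagonal pairs is diagonal. Hence $\mathbb V$ is isomorphic to a diagonal pair.

Let $\psi_i\in\mathbb V$ be the images of its basis vectors $e_i$. The isomorphism and its inverse preserve the degree, so $[\Psi]$ is hierarchical. In each of the two norms,

$$\Big\|\sum_ix_i\psi_i\Big\|^2\sim\sum_ix_i^2\|e_i\|^2\sim\sum_ix_i^2\|\psi_i\|^2.$$

This is (18) for $M_p$ and $K_p$. The estimate for $Y_p$ follows by addition. □

In particular, after the respective normalizations, $[\Psi]$ is a Riesz basis of $L_2(R)$ and of the closure of $\mathbb V$ in $H^1(R)$. By Theorem 3.2, no product basis satisfies (18).

## 5 Additive Schwarz preconditioners

We return to problem (1), (2) with $d\in\{2,3\}$. For a vertex $\mathtt v$ of the mesh, let $\mathbb V_{\mathtt v}$ be the space of finite element functions supported in the patch $\Omega_{\mathtt v}$.

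**Assumption 5.1.** *The coefficients satisfy $D\sim1$ and $0\le c\preceq1$. The mesh is conforming and the degree $p$ is uniform. Each patch is the image of a box $R_{\mathtt v}$, with one or two unit cells per direction, under a homeomorphism $\Phi_{\mathtt v}$ that maps the cells multilinearly onto the elements. For some $h_{\mathtt v}\preceq1$, its Jacobian satisfies $|\Phi_{\mathtt v}'|\preceq h_{\mathtt v}$ and $|(\Phi_{\mathtt v}')^{-1}|\preceq h_{\mathtt v}^{-1}$. The pull-back of $\mathbb V_{\mathtt v}$ is a space $\mathbb V_p$ as in Section 2, with a Dirichlet condition on at least one face.*

The preconditioner of [3, (21)] for $Y_N$ is

$$C_Y^{-1}=P_h^\top Y_h^{-1}P_h+\sum_{\mathtt v}P_{\mathtt v}^\top Y_{\mathtt v}^{-1}P_{\mathtt v}.$$

Here $P_h$ and $P_{\mathtt v}$ select the lowest order unknowns and the patch unknowns, and $Y_h$, $Y_{\mathtt v}$ are the corresponding submatrices of $Y_N$. The preconditioner $C_M$ is defined in the same way from $M_N$.

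Map the basis functions of Theorem 4.8 with degree at most $p$ to $\Omega_{\mathtt v}$. Let the columns of $T_{\mathtt v}$ contain their coefficients in the finite element basis. With $\Delta_{\mathtt v}=\operatorname{diag}(T_{\mathtt v}^\top Y_{\mathtt v}T_{\mathtt v})$, define

$$\widetilde C_Y^{-1}=P_h^\top Y_h^{-1}P_h+\sum_{\mathtt v}P_{\mathtt v}^\top T_{\mathtt v}\Delta_{\mathtt v}^{-1}T_{\mathtt v}^\top P_{\mathtt v},$$

and define $\widetilde C_M$ analogously. The matrices $T_{\mathtt v}$ are the same for both preconditioners and do not depend on $\alpha$. If the hierarchical finite element basis and $[\Psi]$ are ordered by degree, raising $p$ only appends rows and columns to $T_{\mathtt v}$ and $\Delta_{\mathtt v}$.

**Theorem 5.2.** *Under Assumption 5.1, $\widetilde C_Y\sim C_Y$ and $\widetilde C_M\sim C_M$, with constants independent of the mesh size, of $p$ and of $\alpha$.*

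*Proof.* Let $y\in\mathbb V_{\mathtt v}$ and $\hat y=y\circ\Phi_{\mathtt v}$. A change of variables and the Friedrichs inequality give

$$\|y\|_{L_2(\Omega)}^2\sim h_{\mathtt v}^d\|\hat y\|_{L_2(R_{\mathtt v})}^2,\qquad\mathfrak a(y,y)\sim h_{\mathtt v}^{d-2}\|\hat y\|_{H^1(R_{\mathtt v})}^2.$$

There are only finitely many reference boxes and boundary conditions. Hence (18) yields $T_{\mathtt v}^\top Y_{\mathtt v}T_{\mathtt v}\sim\Delta_{\mathtt v}$ uniformly. Equivalently, $Y_{\mathtt v}^{-1}\sim T_{\mathtt v}\Delta_{\mathtt v}^{-1}T_{\mathtt v}^\top$. Summation over the vertices proves the first assertion. The proof for the mass matrix is the same. □

By [3, (22)], $C_Y\sim Y_N$ and $C_M\sim M_N$, uniformly in the mesh size, $p$ and $\alpha$. Under Assumption 5.1, these relations therefore hold for $\widetilde C_Y$ and $\widetilde C_M$ as well.

**Remark 5.3.** Theorems 4.8 and 5.2 concern condition numbers. We have not estimated the size of the constants or the cost of applying $T_{\mathtt v}$, and we report no numerical experiments. The functions $\psi_i$ need not separate into vertex, edge, face and interior functions, which is why they are used on overlapping patches. Patches without tensor product structure are not covered.
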